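# Exact Wishart Decompositions for Multiresolution Tree-Structured Linear Models with Missing Data and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yue and Zhu (2006) showed that a Gaussian multiresolution model on a homogeneous tree, with one covariance matrix per resolution, has independent Wishart sums of squares when the data are complete and the mean is constant. We extend this exact result to $p$ arbitrary covariates and an arbitrary set of missing leaves, and determine the cost in degrees of freedom. The cost is governed by an index $\gamma\le\sqrt\delta$ of the missing pattern, where $\delta$ is the missing fraction. We construct independent Wishart matrices that lose at most a fraction $4\gamma$ of the degrees of freedom on each resolution, and at most $p$ more for the covariates. Conversely, any independent Wishart statistics with the triangular expectations of a nested analysis of variance, even nonlinear or randomized ones, lose a fraction at least $\gamma/2$ on some resolution. When the resolution effects are independent and each leaf is missing independently with probability $\alpha$, the construction yields unbiased estimates with efficiency $1-O_P(\sqrt\alpha+p/N_1)$, where $N_1$ is the number of roots. This holds uniformly in the parameters, the number of responses and the depth of the tree.

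*Key words and phrases:* degrees of freedom, exact inference, missing data, nested variance components, Wishart distribution.

## 1. Introduction

Consider a spatial process observed with error on the finest of $J$ nested partitions of a domain. In a multiresolution tree-structured model, the latent value of a cell is the value of its parent plus a random perturbation. Such models permit fast prediction from large data sets (Chou, Willsky and Nikoukhah (1994) and Huang, Cressie and Gabrosek (2002)). Yue and Zhu (2006) treated multivariate responses and gave an exact theory of estimation. Their Theorem 4 states that the sums of squares on the $J$ resolutions are independent Wishart matrices, independent of the estimated mean. It requires a constant mean and complete data.

For unbalanced data, likelihood inference rests mostly on approximation; see Jiang (1996) for asymptotic theory and Ekvall and Bottai (2025) for finite-sample bounds on the score. Exact procedures follow an idea used by Scheffé (1943), in which residual contrasts are added to other contrasts to make their variances equal. Khuri (1987) developed this device for the two-fold nested model, and Khuri (1990) for imbalance in the last stage. Öfversten (1993) and Christensen (1996) extended it to further mixed models; see also Khuri, Mathew and Sinha (1998). Weerahandi and Yu (2020) give exact distributions of a different kind, for use in generalized inference.

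Equalizing variances consumes degrees of freedom. If it is applied on every resolution of a quad-tree, it uses up about a quarter of them, however few observations are missing. The alternative of keeping only complete cells can leave nothing on the coarse resolutions. To our knowledge, earlier work neither determines how much must be lost nor shows that an exact decomposition can be nearly efficient on a deep tree with bounded branching.

Here we address both questions. We discard a cell only for gaps on nearby resolutions, and we equalize only on distant resolutions, where degrees of freedom are plentiful. For every missing pattern, the resulting loss is within a factor of 8 of a lower bound that covers nonlinear and randomized statistics. Thus deleting a fraction $\delta$ of the data costs, in the worst case, a fraction of order $\sqrt\delta$ of the degrees of freedom. We also prove an efficiency bound whose constants do not depend on the size of the problem.

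In Section 2, we describe the model. Section 3 gives the exact decomposition and its optimality. We turn to estimation and testing in Section 4 and to an example in Section 5. Proofs are in the appendices.

## 2. Tree-Structured Linear Model with Missing Observations

### 2.1. Model specification and assumptions

The $j$th resolution has $N_j$ cells, called $j$-cells. For $j<J$, each $j$-cell has $n_j\ge2$ children. There are $N=N_J$ leaves, and $a_j=N/N_j$ of them lie in each $j$-cell. Let $A_j$ be the $N\times N$ matrix that averages over $j$-cells, and put
$$P_1=A_1,\qquad P_j=A_j-A_{j-1},\quad j=2,\dots,J.$$
These are mutually orthogonal projections with sum $I$. Their ranks are $\nu_1=N_1$ and $\nu_j=N_j-N_{j-1}$. We use repeatedly that $\nu_j\ge N_j/2$ and $\nu_1+\dots+\nu_j=N_j$.

Let $z$ be the $N\times m$ matrix of responses and $x$ an $N\times p$ matrix of covariates. With vectorization by rows, we assume
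$$z\sim N_{N\times m}(x\beta,\Omega),\qquad \Omega=\sum_{j=1}^J a_jA_j\otimes\Psi_j=\sum_{j=1}^JP_j\otimes D_j, \tag{1}$$
where each $D_j=\sum_{k\ge j}a_k\Psi_k$ is positive definite. This includes condition (35) of Yue and Zhu (2006), their mass-balance case, and their independence case. In the independence case every $\Psi_j$ is positive semi-definite, so $D_1\succeq\dots\succeq D_J$.

The rows of $z$ in a fixed set $M$ of leaves are missing. If $M$ is random and independent of $z$, all results hold conditionally on $M$. The observed rows of $x$ have rank $p$.

A cell is *empty* if all its leaves are missing. Let $N_j^o$ be the number of nonempty $j$-cells and $\nu_j^o=N_j^o-N_{j-1}^o$, with $N_0^o=\nu_0^o=0$.

### 2.2. Measures of the missing pattern

Let $\delta=\#M/N$. For $j\le k$, let $q_{jk}$ be the fraction of $j$-cells that contain an empty $k$-cell. Define
$$\gamma=\max_{1\le j\le k\le J}\min\{q_{jk},\,N_j/N_k\}. \tag{2}$$
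At most $\delta N_k$ of the $k$-cells are empty. Hence $q_{jk}\le\delta N_k/N_j$, and so $\gamma\le\sqrt\delta$. Equality can occur: if $a_j$ divides $N_j$, delete one leaf from each of $N_j/a_j$ distinct $j$-cells.

Let $\mu\in\mathbb R^N$ be the indicator of $M$, and let $\|\cdot\|$ denote the Euclidean norm. Define
$$\eta_k=\|P_k\mu\|/\sqrt N,\qquad \eta=\eta_1+\dots+\eta_J.$$
Since $\sum_k\eta_k^2=\delta$, we have $\sqrt\delta\le\eta\le\sqrt{J\delta}$.

## 3. Exact Distribution Theory

### 3.1. Independent Wishart matrices

An *exact reduction* consists of $N\times d_j$ matrices $K_j$ that vanish in the missing rows, integers $\ell(j)\ge j$, and numbers $t_k\ge0$. These may depend only on the tree and $M$. We require that, under every model (1), the matrices $K_1'z,\dots,K_J'z$ are independent and
$$K_j'z\sim N_{d_j\times m}(K_j'x\beta,\ I\otimes D_j^*),\qquad D_j^*=D_j+\sum_{k>\ell(j)}t_kD_k. \tag{3}$$
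Let $Q_j$ be the orthogonal projection onto the column space of $K_j'x$. Define
$$S_j=z'K_j(I-Q_j)K_j'z,\qquad f_j=d_j-\operatorname{rank}(K_j'x)\ \ge\ d_j-p.$$
The matrices $S_j$ involve only the observed data.

**Theorem 1.** *Assume* (1).

(a) *If $\gamma\le1/4$, there is an exact reduction with*
$$d_j\ge(1-4\gamma)\nu_j\ge(1-4\sqrt\delta)\nu_j,\qquad j=1,\dots,J.$$

(b) *For any $\gamma$, if $\nu_1^o\le\dots\le\nu_J^o$, there is an exact reduction with $d_j=\nu_j^o-\nu_{j-1}^o$.*

(c) *For every exact reduction, $S_j\sim W_m(f_j,D_j^*)$. The matrices $S_1,\dots,S_J$ and the generalized least squares estimate $\hat\beta$, computed from all observed data with the true covariance, are mutually independent.*

The proof is given in Appendix I. Part (b) is essentially the classical equalization device, iterated over resolutions. We include it because it covers heavy missingness. It also covers nonhomogeneous trees in the independence case, since these arise by deleting leaves from a homogeneous tree.

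### 3.2. Optimality

For the lower bound we take $\beta$ to be known, which can only enlarge the class of available statistics. Let $T_1,\dots,T_J$ be any measurable, possibly randomized, functions of the observed data. We call them a *Wishart decomposition* with degrees of freedom $f_j\in\{0,1,\dots\}$ if they are independent and
$$T_j\sim W_m\Big(f_j,\ D_j+\sum_{k>j}w_{jk}D_k\Big) \tag{4}$$
for some real constants $w_{jk}$ and all $(D_1,\dots,D_J)$ in a nonempty open set.

Up to scaling, (4) allows every linear combination of the components that involves $\Psi_j$ and no coarser component. With unstructured covariance matrices, the parameter spaces of the independence and mass-balance cases both contain open sets.

Let $\kappa_{jk}$ be the dimension of the space of vectors in the range of $P_j$ that vanish on all empty $k$-cells.

**Theorem 2.** *Assume* (1). *For every Wishart decomposition and every $j\le k$,*
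$$f_j\le\kappa_{jk}\qquad\text{or}\qquad f_1+\dots+f_k\le N_k^o-\kappa_{jk}. \tag{5}$$
*Consequently, $f_i\le(1-\gamma/2)\nu_i$ for at least one $i$.*

The proof is given in Appendix II. Let $\varepsilon^*$ be the minimum of $\max_j(1-f_j/\nu_j)$ over all Wishart decompositions. When $\beta$ is known, an exact reduction gives a Wishart decomposition with $f_j=d_j$. Since $\varepsilon^*\le1$ always, Theorems 1 and 2 imply the following.

**Corollary 1.** *Under* (1) *with $\beta$ known, for every missing pattern and every $m$,*
$$\gamma/2\le\varepsilon^*\le4\gamma .$$

## 4. Model Parameter Estimation and Inference

### 4.1. Estimates and their efficiency

Given an exact reduction with all $f_j\ge1$, define recursively
$$\tilde D_j=S_j/f_j-\sum_{k>\ell(j)}t_k\tilde D_k,\qquad j=J,\dots,1. \tag{6}$$
These estimates are unbiased. They are known linear combinations of independent Wishart matrices, so their joint distribution is known exactly. The same holds for the estimates $(\tilde D_j-\tilde D_{j+1})/a_j$ of $\Psi_j$, where $\tilde D_{J+1}=0$.

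Like the explicit estimates of Yue and Zhu (2006), they are not constrained to the parameter space. In general they differ from the restricted maximum likelihood (REML) estimates based on all observed data. We compare them with a more demanding benchmark,
$$\hat D_j^0=(z-x\beta)'P_j(z-x\beta)/\nu_j,$$
the minimum variance unbiased estimates when the data are complete and $\beta$ is known.

**Theorem 3.** *Assume* (1), *and suppose that $D_k\preceq cD_j$ for all $j<k$, where $c\ge1$. Suppose also that*
$$e=1-(42+40c)\eta-p/N_1>0 .$$
*Then there is an exact reduction, not depending on $c$, with*
$$d_j\ge(1-42\eta)\nu_j,\qquad \sum_kt_k\le10\eta,$$
*such that every linear functional $\psi$ of $(D_1,\dots,D_J)$ satisfies*
$$\operatorname{Var}\psi(\tilde D)\le e^{-1}\operatorname{Var}\psi(\hat D^0).$$

The proof is given in Appendix III. In the independence case $c=1$, so the bound is uniform over the whole parameter space, including singular components. The constants are not optimized. We do not know whether $\eta$ can be replaced by $\sqrt\delta$ for every pattern.

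### 4.2. Exact tests

By (3), each $K_j'z$ follows an ordinary multivariate regression model. The usual exact tests and confidence regions therefore apply to the functions of $\beta$ that are estimable from $K_j'x$, provided $f_j\ge m$.

A small change in the reduction gives a test for a variance component.

**Corollary 2.** *Assume* (1), *fix $j<J$, and suppose $2(n_j+1)\gamma\le1$. There is an exact reduction with*
$$D_j^*-D_{j+1}^*=a_j\Psi_j,\qquad d_j\ge\{1-2(n_j+1)\gamma\}\nu_j,$$
*and $d_i\ge(1-4\gamma)\nu_i$ for $i\ne j$. If $\Psi_j=0$, $f_j\ge1$ and $f_{j+1}\ge m$, then $\det S_{j+1}/\det(S_j+S_{j+1})$ has the Wilks distribution $\Lambda(m,f_{j+1},f_j)$.*

### 4.3. Special cases

**Complete data.** Here $\gamma=0$. The construction takes $\ell(j)=J$, and the columns of $K_j$ form an orthonormal basis of the range of $P_j$. Thus $D_j^*=D_j$. If $x=\mathbf 1_N$, the $S_j$ are the sums of squares of Yue and Zhu (2006), and Theorem 1 reduces to their Theorem 4.

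**Leaves missing at random.** Suppose each leaf is missing independently with probability $\alpha\in(0,1)$. Then $E\|P_k(\mu-\alpha\mathbf 1)\|^2\le\alpha\nu_k$ and $\nu_k/N\le2^{k-J}$. Therefore
$$E\eta\le\alpha+\sqrt\alpha\sum_{i\ge0}2^{-i/2}\le5\sqrt\alpha .$$
In the independence case, Theorem 3 gives efficiency $1-O_P(\sqrt\alpha+p/N_1)$, uniformly in the tree, in $m$ and in the parameters.

The order $\sqrt\alpha$ cannot be improved. On a quad-tree with $J\to\infty$, choose $j$ with $\alpha^{-1/2}\le a_j<4\alpha^{-1/2}$. Then $q_{jJ}$ converges in probability to $1-(1-\alpha)^{a_j}\ge\sqrt\alpha/2$. Hence $\gamma\ge\sqrt\alpha/4$ with probability tending to one. On that event, every Wishart decomposition has $f_i/\nu_i\le1-\sqrt\alpha/8$ for some $i$. This ratio is also the limiting efficiency of the associated unbiased estimate of $\operatorname{tr}D_i$ when $D_k=\lambda_kI$ and all $\lambda_{k+1}/\lambda_k\to0$.

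## 5. Numerical Example

Consider a quad-tree with $J=4$ and $N_1=64$, the larger design simulated by Yue and Zhu (2006). Here $(\nu_j)=(64,192,768,3072)$. Delete one leaf from each root cell. Table 1 lists the dimensions given by Lemma 1 of Appendix I, using all eligible cells.

Table 1. Dimensions of three exact reductions.

| Method | $\ell(1),\dots,\ell(4)$ | $d_1$ | $d_2$ | $d_3$ | $d_4$ | Largest loss |
|---|---|---|---|---|---|---|
| Complete cells only | 4, 4, 4, 4 | 0 | 128 | 704 | 3008 | 100% |
| Equalize everywhere | 1, 2, 3, 4 | 64 | 128 | 576 | 2240 | 33.3% |
| Combination | 3, 3, 4, 4 | 64 | 192 | 704 | 2752 | 10.4% |

Since $\kappa_{34}=704$, Theorem 2 forces $f_3\le704$ or $f_1+\dots+f_4\le3328$. Thus no Wishart decomposition has a largest loss below $1/12\approx8.3\%$.

The matrices $K_j$ are computed once for each missing pattern by standard matrix operations. We do not claim the linear running time of the change-of-resolution Kalman filter for this step.

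## Appendix I. Construction of Exact Reductions

Let $\mathcal O$ be the space of vectors in $\mathbb R^N$ that vanish on $M$. Products and quotients of vectors are taken entrywise.

**Lemma 1.** *Let $\ell$ be nondecreasing, with $j\le\ell(j)\le J$. For each $j$, designate as good any collection of $j$-cells that contain no empty $\ell(j)$-cell. Let $\mathcal Z_j$ be the space of vectors in the range of $P_j$ that vanish outside the good $j$-cells. Define recursively*
$$s_k=\sum_{j:\ell(j)<k}d_j,\qquad d_k=\dim\mathcal Z_k-s_k .$$
*If all $d_k\ge0$, there is an exact reduction with these $d_k$ and this $\ell$.*

**Proof.** Let $\pi_l=A_l(\mathbf 1-\mu)$, which records the observed fraction of each $l$-cell. For $v\in\mathcal Z_j$ put
$$E_jv=v(\mathbf 1-\mu)/\pi_{\ell(j)}\in\mathcal O,$$
with value zero wherever $v=0$. Since $v/\pi_{\ell(j)}$ is constant on $\ell(j)$-cells, we have $A_{\ell(j)}E_jv=v$ and
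$$P_kE_jv=\begin{cases}v,&k=j,\\ 0,&k\le\ell(j),\ k\ne j,\\ -(v/\pi_{\ell(j)})\,P_k\mu,&k>\ell(j).\end{cases} \tag{7}$$

Write $u=(u_1,\dots,u_J)$ with $u_j\in\mathbb R^{d_j}$, and let $u^{(k)}=(u_j:\ell(j)<k)\in\mathbb R^{s_k}$. We construct, in order of $k$, linear maps $u\mapsto Y_ku\in\mathcal Z_k$ that depend only on $u_k$ and $u^{(k)}$.

Suppose $Y_1,\dots,Y_{k-1}$ are given. If $\ell(j)<k$, then both $u_j$ and $u^{(j)}$ are parts of $u^{(k)}$. Hence
$$L_ku^{(k)}=\sum_{j:\ell(j)<k}P_kE_jY_ju \tag{8}$$
defines an $N\times s_k$ matrix $L_k$. Let $t_k$ be its squared operator norm, with $t_k=0$ if $s_k=0$.

Let $\Pi_k$ be the orthogonal projection onto $\mathcal Z_k$ and $R_k=(I-\Pi_k)L_k$, so that $R_k'R_k\preceq t_kI$. Split an orthonormal basis of $\mathcal Z_k$ into matrices $B_k$ and $C_k$ with $d_k$ and $s_k$ columns. Set
$$Y_ku=B_ku_k+C_k(t_kI-R_k'R_k)^{1/2}u^{(k)}-\Pi_kL_ku^{(k)}. \tag{9}$$

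Define $K=[K_1,\dots,K_J]$ by $Ku=\sum_jE_jY_ju$. Its columns lie in $\mathcal O$. By (7)–(9),
$$P_kKu=Y_ku+L_ku^{(k)}=B_ku_k+C_k(t_kI-R_k'R_k)^{1/2}u^{(k)}+R_ku^{(k)} .$$
The three terms on the right are orthogonal, so
$$u'K'P_kKu=\|u_k\|^2+t_k\|u^{(k)}\|^2\qquad\text{for all }u.$$
It follows that $K_i'P_kK_j=0$ for $i\ne j$. Also, $K_j'P_kK_j$ equals $I$ if $k=j$, equals $t_kI$ if $k>\ell(j)$, and is zero otherwise. Under (1), the cross-covariance of $K_i'z$ and $K_j'z$ is $\sum_kK_i'P_kK_j\otimes D_k$. This proves (3) and the independence. ∎

**Lemma 2.** *Let $0\le r<1$, $b\ge0$, $2(b+r)\le1$, and $\ell(j)=\max\{k\le J:N_j/N_k>r\}$. If at most $bN_j$ of the $j$-cells are not good, for every $j$, then $d_j\ge\{1-2(b+r)\}\nu_j$ in Lemma 1.*

**Proof.** Each cell that is not good imposes one linear condition, so $\dim\mathcal Z_k\ge\nu_k-bN_k$. Suppose $0\le d_j\le\nu_j$ for all $j<k$. If $i$ is the largest index with $\ell(i)<k$, then $s_k\le N_i\le rN_k$. If there is no such index, $s_k=0$. Thus
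$$\nu_k\ge d_k\ge\nu_k-(b+r)N_k\ge\{1-2(b+r)\}\nu_k\ge0,$$
which completes the induction. ∎

**Proof of Theorem 1.** (a) Take $r=\gamma$ in Lemma 2, and call a $j$-cell good whenever it contains no empty $\ell(j)$-cell. Since $N_j/N_{\ell(j)}>\gamma$, (2) gives $q_{j,\ell(j)}\le\gamma$. So we may take $b=\gamma$.

(b) Take $\ell(j)=j$ and call all nonempty cells good. Then $\dim\mathcal Z_k=\nu_k^o$, and the recursion in Lemma 1 reads $d_1+\dots+d_k=\nu_k^o$.

(c) The Wishart laws and their independence follow from (3) and Cochran's theorem. Let $x_o$ and $F_j$ consist of the observed rows of $x$ and $K_j(I-Q_j)$, so that $x_o'F_j=0$. Put $X_o=x_o\otimes I_m$, and let $\Omega_o$ be the covariance of the observed data. The cross-covariance of $\hat\beta$ and $(I-Q_j)K_j'z$ is
$$(X_o'\Omega_o^{-1}X_o)^{-1}X_o'(F_j\otimes I_m)=0.$$
Joint normality completes the proof. ∎

**Proof of Corollary 2.** In the proof of Theorem 1(a), raise $\ell(j)$ to $\ell(j+1)$. At most $\gamma N_{j+1}=n_j\gamma N_j$ of the $j$-cells now fail to be good. Each set $\{i:\ell(i)<k\}$ can only shrink, so the bound $s_k\le\gamma N_k$ still holds. This gives the stated dimensions. Since $\ell(j)=\ell(j+1)$, (3) gives $D_j^*-D_{j+1}^*=D_j-D_{j+1}=a_j\Psi_j$. If $\Psi_j=0$, then $S_j$ and $S_{j+1}$ are independent Wishart matrices with a common scale matrix. ∎

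## Appendix II. The Lower Bound

We take $\beta=0$ without loss of generality, and omit the statistics with $f_j=0$. For $h\in\mathbb R^J$, write $h_j^*=h_j+\sum_{k>j}w_{jk}h_k$. Let $G_h$ be the submatrix of $\sum_kh_kP_k$ in the observed rows and columns.

**Lemma 3.** *For a Wishart decomposition, all $w_{jk}\ge0$. Moreover, for every $\lambda\in(0,\infty)^J$ and $h\in\mathbb R^J$,*
$$\sum_jf_j\,(h_j^*/\lambda_j^*)^2\le\operatorname{tr}\{(G_\lambda^{-1}G_h)^2\}. \tag{10}$$

**Proof.** We first extend the law of the traces beyond the open set in (4). Fix $y_1,\dots,y_J\ge0$ and put
$$\varphi(D)=E_D\exp\Big(-\tfrac12\sum_jy_j\operatorname{tr}T_j\Big).$$
All laws (1) are mutually absolutely continuous, so the integrand lies in $(0,1]$ almost surely under each of them. The expectation of a bounded function in an exponential family is analytic in the interior of the natural parameter space (Lehmann and Romano (2005, Theorem 2.7.1)). Hence $\varphi$ is real analytic on the connected set of all positive definite $(D_1,\dots,D_J)$. The identity
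$$\varphi(D)^2\prod_j\det\Big\{I+y_j\Big(D_j+\sum_{k>j}w_{jk}D_k\Big)\Big\}^{f_j}=1$$
holds on a nonempty open subset by (4), and therefore holds throughout.

At $D_k=\lambda_kI_m$ it reads $\varphi^2\prod_j(1+y_j\lambda_j^*)^{mf_j}=1$. No factor can vanish for any $y_j\ge0$, so $\lambda_j^*\ge0$ for all positive $\lambda$. This forces $w_{jk}\ge0$, and hence $\lambda_j^*>0$. Since $\varphi>0$, the identity also shows that the $\operatorname{tr}T_j$ are independent with laws $\lambda_j^*\chi^2_{mf_j}$.

The Fisher information of these traces in the direction $h$ is $m/2$ times the left side of (10). That of the observed data is $m/2$ times the right side. Passing to a statistic, randomized or not, cannot increase Fisher information. ∎

**Proof of Theorem 2.** Fix $j\le k$ and write $\kappa=\kappa_{jk}$. We may assume $f_j\ge1$ in proving (5).

Let $\mathcal V=A_k\mathcal O$. This is the space of vectors that are constant on $k$-cells and vanish on the empty ones, and it has dimension $N_k^o$. The kernel $\mathcal V_0$ of $A_k-P_j$ on $\mathcal V$ is the intersection of $\mathcal V$ with the range of $P_j$, so $\dim\mathcal V_0=\kappa$.

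*Case 1: $w_{ji}=0$ for all $j<i\le k$.* For $s>0$, take $\lambda_j=s$, $\lambda_i=s^2$ for $i>k$, and $\lambda_i=1$ otherwise. Take $h_j=s$ and $h_i=0$ for $i\ne j$. Then $h_j^*/\lambda_j^*\to1$ as $s\to0$.

The eigenvalues of $G_\lambda^{-1}G_h$ are those associated with the Rayleigh quotient
$$\frac{s\|P_jv\|^2}{\sum_i\lambda_i\|P_iv\|^2},\qquad v\in\mathcal O,$$
and so lie in $[0,1]$. The subspace $\{v\in\mathcal O:A_kv\perp\mathcal V_0\}$ has codimension at most $\kappa$ in $\mathcal O$. Since $A_k-P_j$ is injective on $\mathcal V\cap\mathcal V_0^\perp$, there is a constant $C$, free of $s$, such that on this subspace
$$\|P_jv\|^2\le\|A_kv\|^2\le C\|(A_k-P_j)v\|^2\le C\sum_i\lambda_i\|P_iv\|^2 .$$
By the min-max principle, at most $\kappa$ eigenvalues exceed $Cs$. Letting $s\to0$ in (10) gives $f_j\le\kappa$.

*Case 2: $w_{ji}>0$ for some $j<i\le k$.* Take $\lambda_i=h_i=1$ for $i\le k$, $i\ne j$. For all other $i$, take $\lambda_i=s$ and $h_i=0$. For every $i\le k$, including $i=j$, we have $h_i^*>0$ and $\lambda_i^*\to h_i^*$ as $s\to0$. Since $0\preceq G_h\preceq G_\lambda$, the right side of (10) is at most
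$$\operatorname{rank}G_h=\dim(A_k-P_j)\mathcal V=N_k^o-\kappa .$$
Letting $s\to0$ gives the second alternative in (5).

For the last assertion, choose $(j,k)$ attaining the maximum in (2), and write $q=q_{jk}$. We claim that
$$\nu_j-qN_j\le\kappa\le(1-q)\nu_j .$$
For $j=1$ both bounds are equalities. For $j\ge2$, consider a family of $n=n_{j-1}$ sibling $j$-cells, of which $g$ contain an empty $k$-cell. It contributes $\max(n-1-g,0)$ to $\kappa$. This number lies between $n-1-g$ and $(n-1)(1-g/n)$, and summing over families proves the claim.

The first alternative in (5) now gives $f_j\le(1-\gamma)\nu_j$. At least $qN_j$ of the $k$-cells are empty, so the second alternative gives
$$\sum_{i\le k}f_i\le(N_k-qN_j)-(\nu_j-qN_j)\le N_k-\frac{N_j}2\le\Big(1-\frac\gamma2\Big)\sum_{i\le k}\nu_i .$$
In either case, $f_i\le(1-\gamma/2)\nu_i$ for some $i$. ∎

## Appendix III. Efficiency

Throughout this appendix $\eta<1/42$, and $\ell$ is given by Lemma 2 with $r=\eta$. Define the vectors
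$$V_l=\sum_{k\le l}|P_k\mu|,\qquad \rho=\sum_{k:\eta_k>0}(P_k\mu)^2/\eta_k,$$
where absolute values are entrywise. The vector $V_l$ is constant on $l$-cells. Its mean square over the leaves is at most $\eta^2$, by Minkowski's inequality. The mean of $\rho$ is $\eta$.

Call a $j$-cell *good* if both of the following hold:

(i) $V_{\ell(j)}\le1/2$ throughout the cell;

(ii) the mean of $\rho$ over the cell is at most $1/16$.

Since $\pi_l\ge\mathbf 1-V_l$, a good $j$-cell contains no empty $\ell(j)$-cell. By Markov's inequality, (i) fails for at most $4\eta^2N_{\ell(j)}\le4\eta N_j$ cells, and (ii) fails for at most $16\eta N_j$ cells. Lemmas 1 and 2, with $b=20\eta$, give an exact reduction with $d_j\ge(1-42\eta)\nu_j$.

The next lemma controls the terms in (8) jointly, without a factor depending on $J$. Its level-set argument is the one used for weighted maximal inequalities by Fefferman and Stein (1971).

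**Lemma 4.** *Let $\{j:\ell(j)<k\}=\{1,\dots,i\}$, and let $v_j\in\mathcal Z_j$. Then*
$$\Big\|\sum_{j\le i}P_kE_jv_j\Big\|^2\le4\eta_k\sum_{j\le i}\|v_j\|^2 .$$

**Proof.** Put $F=\sum_{j\le i}v_j/\pi_{\ell(j)}$. By (7) and the inequality $(P_k\mu)^2\le\eta_k\rho$, the left side is at most $\eta_k\sum_\omega F(\omega)^2\rho(\omega)$, where $\omega$ runs over the leaves. Let
$$g_j=v_1+\dots+v_j,\qquad \bar g_j=\max_{j'\le j}|g_{j'}|.$$
Both vectors are constant on $j$-cells.

Fix a leaf, and let $\sigma$ be the largest $j\le i$ for which its $j$-cell is good. If there is no such $j$, then $F=0$ at that leaf. Otherwise $v_j=0$ there for $\sigma<j\le i$. By (i), at that leaf $\pi_l\ge1/2$ for all $l\le\ell(\sigma)$, and
$$\sum_{j<\sigma}\big|\pi_{\ell(j+1)}^{-1}-\pi_{\ell(j)}^{-1}\big|\le4V_{\ell(\sigma)}\le2 .$$
Summation by parts gives
$$|F|=\Big|g_\sigma\pi_{\ell(\sigma)}^{-1}-\sum_{j<\sigma}g_j\big(\pi_{\ell(j+1)}^{-1}-\pi_{\ell(j)}^{-1}\big)\Big|\le4\bar g_\sigma .$$

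For $y>0$, the set $\{|F|>4y\}$ is therefore covered by the good $j$-cells, $j\le i$, on which $\bar g_j>y$. The maximal cells of this cover are disjoint and lie in $\{\bar g_i>y\}$. By (ii),
$$\sum_{\omega:|F(\omega)|>4y}\rho(\omega)\le\tfrac1{16}\,\#\{\omega:\bar g_i(\omega)>y\}.$$
Multiplying by $32y$ and integrating over $y>0$ gives $\sum_\omega F(\omega)^2\rho(\omega)\le\|\bar g_i\|^2$.

For a uniformly chosen leaf, $(g_j)$ is a martingale. Doob's $L^2$ maximal inequality gives $\|\bar g_i\|^2\le4\|g_i\|^2=4\sum_{j\le i}\|v_j\|^2$. ∎

**Proof of Theorem 3.** We first bound $\tau_k=t_1+\dots+t_k$, with $\tau_0=0$. The first two terms in (9) are orthogonal, and each of the last two has squared norm at most $t_k\|u\|^2$. Hence, for every $j$,
$$\|Y_ju\|^2\le2\|u_j\|^2+4t_j\|u\|^2 .$$
Applying Lemma 4 to (8) gives $t_k\le8\eta_k(1+2\tau_{k-1})$. Equivalently,
$$1+2\tau_k\le(1+16\eta_k)(1+2\tau_{k-1}).$$
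Since $\eta<1/42$, we obtain $\tau:=\tau_J\le\{\exp(16\eta)-1\}/2\le10\eta$.

We now compare the variances. For symmetric $H$ and positive definite $D$, let $\|H\|_D$ be the Frobenius norm of $D^{-1/2}HD^{-1/2}$. It is nonincreasing in $D$ in the order $\preceq$. If $S\sim W_m(f,D)$ and $C$ is symmetric, then
$$\operatorname{Var}\{\operatorname{tr}(CS)/f\}=\frac2f\operatorname{tr}(CDCD)=\sup_{H\ne0}\frac{2\{\operatorname{tr}(CH)\}^2}{f\|H\|_D^2}.$$
For $H=(H_1,\dots,H_J)$, put $H_j^*=H_j+\sum_{k>\ell(j)}t_kH_k$. The map $H\mapsto H^*$ is a linear bijection, and (6) applies its inverse to $(S_j/f_j)$. By independence,
$$\operatorname{Var}\psi(\tilde D)=\sup_{H\ne0}\frac{2\psi(H)^2}{\sum_jf_j\|H_j^*\|_{D_j^*}^2},\qquad
\operatorname{Var}\psi(\hat D^0)=\sup_{H\ne0}\frac{2\psi(H)^2}{\sum_j\nu_j\|H_j\|_{D_j}^2}. \tag{11}$$

Write $h_j=\|H_j\|_{D_j}$ and $r_j=\sum_{k>j}t_kh_k$. We have $D_j^*\preceq(1+c\tau)D_j$, and $\|H_k\|_{D_j}\le ch_k$ for $k>j$. Therefore
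$$h_j\le\|H_j^*\|_{D_j}+cr_j\le(1+c\tau)\|H_j^*\|_{D_j^*}+cr_j .$$
By the Cauchy–Schwarz inequality and $\sum_{j<k}\nu_j\le\nu_k$,
$$\sum_j\nu_jr_j^2\le\tau\sum_kt_kh_k^2\sum_{j<k}\nu_j\le\tau^2\sum_k\nu_kh_k^2 .$$
The assumption $e>0$ implies $c\tau<1/4$. Minkowski's inequality now yields
$$\sum_j\nu_j\|H_j^*\|_{D_j^*}^2\ge\Big(\frac{1-c\tau}{1+c\tau}\Big)^2\sum_j\nu_jh_j^2\ge(1-40c\eta)\sum_j\nu_jh_j^2 .$$
Finally, $f_j/\nu_j\ge1-42\eta-p/N_1>0$, because $\nu_j\ge N_1$. So the first denominator in (11) is at least $e$ times the second, which proves the theorem. ∎
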